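# Learning the Dilation Variance in Multi-reference Alignment: Sharp Rates and a Threshold at One Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns multi-reference alignment with uniformly distributed random dilations. When the dilation variance $\eta^2$ is known, the power spectrum of the hidden signal can be recovered from the mean power spectrum of the observations. We determine the cost of not knowing this one number. The mean power spectrum is always compatible with infinitely many values of $\eta$, but for a generic signal in $\mathbf H^1$ they form an explicit sequence whose largest member is the true one. We construct an estimator of this value which adapts to the smoothness of the signal. For nondegenerate zero mean signals of Sobolev smoothness $s>1$, observed $M\ge\sigma^4$ times under cyclic translations at noise level $\sigma\ge1$, the minimax mean squared error is of order
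$$\min\big\{(\sigma^4/M)^{\frac{4s-4}{4s+1}},\ \sigma^6/M\big\},$$
both for $\eta$ and for the power spectrum on a bounded interval. The first term becomes logarithmic at $s=1$ and constant for $s<1$. The sample complexity therefore drops from $\sigma^6$ to $\sigma^4$ at exactly one derivative.

## I. Introduction

Multi-reference alignment (MRA) asks for a hidden signal given many randomly translated, noisy copies of it. At high noise the copies cannot be aligned, and one averages translation invariant features instead [4]. The simplest such feature is the power spectrum $(Pf)(\omega)=|\widehat f(\omega)|^2$, where $\widehat f(\omega)=\int f(x)e^{-ix\omega}dx$. Hirn and Little [1], [2] added random dilations to the problem. We use the following form of their model.

**Model 1** (Noisy dilation MRA with cyclic translations). *Let $f\in\mathbf L^2(\mathbb R)$ be real-valued and supported in an interval of length $\frac14$. On the circle $\mathbb T=\mathbb R/\mathbb Z$ one observes*
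$$y_j=f_j+\varepsilon_j,\qquad f_j(x)=\sum_{k\in\mathbb Z}f\big((1-\tau_j)^{-1}(x-t_j+k)\big),\qquad 1\le j\le M,\tag{1}$$
*where:*

- *(i) the pairs $(t_j,\tau_j)$ are independent and identically distributed;*
- *(ii) $\tau_j$ is uniform, with mean $0$ and variance $\eta^2\in(0,\frac1{12}]$;*
- *(iii) the $\varepsilon_j$ are Gaussian white noises with known variance $\sigma^2\ge1$, independent of each other and of the pairs.*

When no copy wraps around the circle, this is the model of [1]. There, *inversion unbiasing* recovers $Pf$ on a bounded interval with mean squared error (MSE) $O((\sigma^4/M)^{2/3})$. Yin, Little and Hirn [3] extended the procedure to the bispectrum. Both guarantees require $\eta$ to be known.

In practice, [1] and [3] learn $\eta$ by fitting it jointly with a nonnegative power spectrum to the mean power spectrum of the data. This works well in their simulations. Its theoretical support is the uniqueness claim in [1, Proposition 2], which does not hold as stated (Remark 2 below). The earlier article [2] estimates moments of $\tau$ from statistics of fourth order. To our knowledge, no consistency result for learning $\eta$ from the mean power spectrum was available, and no lower bound for learning it by any method.

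In this article we ask: *what does the mean power spectrum say about $\eta$, and how many extra observations does an unknown $\eta$ cost?* The answer depends on the smoothness of $f$. For $M\ge\sigma^4$, put
$$\gamma=\frac{\sigma^2}{\sqrt M},\qquad \rho_s(\gamma)=\begin{cases}\gamma^{\frac{4s-4}{4s+1}},&s>1,\\ 1/\log(e/\gamma),&s=1,\\ 1,&0\le s<1.\end{cases}\tag{2}$$
We prove three results.

1. For a generic $f\in\mathbf H^1$, we find all values of $\eta$ compatible with the mean power spectrum. The true value is the largest. Below $\mathbf H^1$ a whole interval can be compatible (Theorem 1).
2. An explicit estimator, which uses only the mean power spectrum and does not know $s$, recovers $\eta$ and $Pf$ with root MSE $O(\rho_s(\gamma))$ (Theorem 2 and Corollary 1).
3. For zero mean signals, the minimax root MSE over all estimators is of order $\rho_s(\gamma)\wedge\sigma^3/\sqrt M$, for every $s\ge0$, $\sigma\ge1$ and $M\ge\sigma^4$ (Theorem 3).

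In classic MRA, a change in sample complexity from $\sigma^6$ [5], [6] to $\sigma^4$ [7], [8] is produced by the translation distribution. Here it is produced by regularity. For finite dimensional algebraic models, Balanov, Bendory and Edidin [9] show that the sample complexity is the *maximum* of a global term and a local term. Ours is the *minimum* of a nonparametric second order term and a parametric third order term.

Several ingredients are borrowed. Reading the width of a box blur from the zeros of its transfer function goes back to Gennery [10] and Cannon [11], and we apply this idea in logarithmic frequency. Johnstone and Raimondo [12] study the effect of these zeros when the width is known. The exponent in (2) appears in the estimation of $\int (f')^2$ [13], and we bound divergences by moments as in [6]. The main new step is the lower bound, which builds two compactly supported signals from a truncation of the series in [1].

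**Remark 1.** The zero mean and the cyclic translations are needed for a lower bound over *all* estimators. If $\int f\ne0$, the mean and variance of $\int y_j$ give $\eta$ at rate $\gamma$. Without wrap-around, the first nonzero moment $\int x^nf$ can be used in the same way. Such shortcuts deteriorate for oscillatory signals: the Gabor signal $e^{-5x^2}\cos(32x)$ of [1] has integral of order $e^{-51}$. Theorems 1 and 2 assume neither a zero mean nor any particular translation distribution. Corollary 2 gives lower bounds for the method of invariants in the original model of [1].

Section II treats the infinite sample problem, and Section III constructs the estimators. Section IV proves that they are optimal, and Section V concludes. Four lemmas are proved in the appendices.

### A. Notation

Let $g=Pf$ and $h=\sqrt3\eta$, so that $\lambda=1-\tau$ is uniform on $[1-h,1+h]\subseteq[\frac12,\frac32]$. As in [1], let $(L_Cu)(\omega)=C^3u(C\omega)$ and
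$$C_0=\frac{1-h}{1+h},\qquad C_1=2h,\qquad C_2=\frac1{1+h}.$$
We also set $\ell(\eta)=-\log C_0$ and $\xi_\eta=2\pi/\ell(\eta)$. A ring, as in $\mathring\eta$ or $\mathring C_0$, marks a candidate value. The operators
$$T_\eta=\mathbb E[\lambda^{-1}L_\lambda],\qquad Du=3u+\omega u',\qquad S_\eta=C_1L_{C_2}D$$
commute with each other and with every $L_C$. The mean power spectrum is $g_\eta=T_\eta g$. We use the truncated Mellin transform
$$\mathcal M_\Lambda u(\xi)=\int_0^\Lambda\omega^{2+i\xi}u(\omega)\,d\omega,\qquad \mathcal M=\mathcal M_\infty .$$

Write $\langle\omega\rangle=(1+\omega^2)^{1/2}$ and $\|f\|_{\mathbf H^s}^2=\frac1{2\pi}\int\langle\omega\rangle^{2s}Pf$. For a random variable $X$, let $[X]_q=(\mathbb E|X|^q)^{1/q}$. Let $\mathcal B_a$ be the space of real, even, integrable functions whose inverse Fourier transform is supported in $[-a,a]$. We use the classical factorization theorem [14, §7.5]:

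**(F)** Every nonzero $u\ge0$ in $\mathcal B_a$ equals $Pf$ for a real $f\in\mathbf L^2$ supported in $[0,a]$, and $\widehat f$ can be chosen outer (minimum phase) in the lower half plane.

Fix $0<\eta_-<\eta_+\le12^{-1/2}$, let $J=[\xi_{\eta_+},\xi_{\eta_-}]$, and fix a bounded frequency interval $\Omega$ centered at $0$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\eta_\pm$, $\Omega$ and the class parameters $s,n,K$ introduced below. They never depend on $\sigma$ or $M$.

## II. Infinite sample identification

Since $\lambda\,\partial_\lambda L_\lambda=L_\lambda D$, we have $2hDT_\eta=L_{1+h}-L_{1-h}$. This gives the inversion formula of [1, Proposition 1] for $\mathbf C^1$ functions:
$$S_\eta T_\eta=I-L_{C_0},\qquad T_\eta^{-1}=\sum_{k\ge0}L_{C_0}^kS_\eta .\tag{3}$$
Unbiasing with a wrong value $\mathring\eta$ therefore produces
$$\mathring g=T_{\mathring\eta}^{-1}g_\eta=\frac{\mathring h}{h}\,L_{(1+h)/(1+\mathring h)}\sum_{k\ge0}L_{\mathring C_0}^k(I-L_{C_0})g .\tag{4}$$
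As $\|L_Cu\|_1=C^2\|u\|_1$, the series converges in $\mathbf L^1$, and $\mathring g\in\mathcal B_{3/8}$. By (F), $\mathring g$ is the power spectrum of a compactly supported signal exactly when it is nonnegative. The set of values compatible with $g_\eta$ is thus
$$\mathcal A(f,\eta)=\{\mathring\eta\in(0,12^{-1/2}]:\ T_{\mathring\eta}^{-1}g_\eta\ge0\}.$$

We study this set through the Mellin transform. A change of variables gives $\mathcal M_\Lambda(L_Cu)(\xi)=C^{-i\xi}\mathcal M_{C\Lambda}u(\xi)$, so that
$$\mathcal M_\Lambda(T_\eta u)(\xi)=\mathbb E\big[\lambda^{-1-i\xi}\mathcal M_{\lambda\Lambda}u(\xi)\big].\tag{5}$$
If $\omega^2u$ is integrable, then $\mathcal M(T_\eta u)=b_\eta\,\mathcal Mu$, where
$$b_\eta(\xi)=\mathbb E[\lambda^{-1-i\xi}],\qquad |b_\eta(\xi)|=\frac{|\sin(\pi\xi/\xi_\eta)|}{h|\xi|}.\tag{6}$$
For $u=g$ the integrability condition says precisely that $f\in\mathbf H^1$. This is the source of the threshold.

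We need two lemmas. The first says that $\mathcal Mg$ usually has no zeros of its own. Let $X_{s,n}$ be the Banach space of real $f\in\mathbf H^s(\mathbb R)$ supported in $[0,\frac14]$ with $\int x^kf=0$ for $0\le k<n$.

**Lemma 1.** *Let $s\ge1$ and $n\ge0$. The signals for which $\mathcal M(Pf)$ has no zero in $(0,\infty)$ form a dense $G_\delta$ subset of $X_{s,n}$.*

*Proof.* See Appendix A. ∎

The second supplies a reference spectrum for all of our counterexamples.

**Lemma 2.** *Let $s\ge0$, $n\ge0$ and $m=\lfloor s\rfloor$. Put $\beta=m+\frac32$ if $s\ge1$, and $\beta=1+\frac s2$ if $s<1$. There is $p\in\mathcal B_{1/8}$ such that, uniformly in $\eta,\mathring\eta\in[\eta_-,\eta_+]$:*

- *(a) $p\asymp T_\eta p\asymp\omega^{2n}\langle\omega\rangle^{-2n-2\beta}$, and in particular $\int\langle\omega\rangle^{2s}p<\infty$;*
- *(b) $w=(T_\eta-T_{\mathring\eta})p$ satisfies $|w|+|S_{\mathring\eta}w|\lesssim|\eta-\mathring\eta|\,p$;*
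- *(c) $\sum_{k\ge0}L_{C_0}^kp\lesssim\langle\omega\rangle^{2m}p$;*
- *(d) $|\mathcal M_\Lambda p(\xi)|\gtrsim\mathcal M_\Lambda p(0)$ for all $\xi\in J$ and all sufficiently large $\Lambda$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Define $\eta=\eta^{(1)}>\eta^{(2)}>\cdots$ by $\ell(\eta^{(k)})=\ell(\eta)/k$, that is,*
$$\eta^{(k)}=\frac1{\sqrt3}\tanh\frac{\ell(\eta)}{2k}.$$

- *(i) For every $f$, the set $\mathcal A(f,\eta)$ contains every $\eta^{(k)}$.*
- *(ii) If $f\in\mathbf H^1$ and $\mathcal Mg$ has no zero in $(0,\infty)$, then $\mathcal A(f,\eta)=\{\eta^{(k)}:k\ge1\}$. In particular $\eta=\max\mathcal A(f,\eta)$.*
- *(iii) For each $s\in[0,1)$ there is a nonzero $f\in\mathbf H^s$ such that $\mathcal A(f,\eta)$ contains a neighborhood of $\eta$ in $(0,12^{-1/2}]$.*

*Proof.* (i) If $\mathring\eta=\eta^{(k)}$, then $C_0=\mathring C_0^k$. The series in (4) telescopes to $\sum_{i<k}L_{\mathring C_0}^ig\ge0$.

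(ii) Suppose $\mathring g\ge0$ and $T_{\mathring\eta}\mathring g=T_\eta g$. Tonelli's theorem gives
$$b_{\mathring\eta}(0)\,\mathcal M\mathring g(0)=b_\eta(0)\,\mathcal Mg(0)<\infty .$$
Hence $\omega^2\mathring g$ is integrable, and $b_{\mathring\eta}\,\mathcal M\mathring g=b_\eta\,\mathcal Mg$ on $\mathbb R$. The left side vanishes at $\xi_{\mathring\eta}$, so $b_\eta(\xi_{\mathring\eta})=0$. By (6), $\ell(\eta)/\ell(\mathring\eta)$ is an integer.

(iii) Apply Lemma 2 with $\eta_-=\eta/2$ and $\eta_+=12^{-1/2}$, and use (F) to find $f$ with $Pf=p$. Since $m=0$, parts (b) and (c) give
$$|T_{\mathring\eta}^{-1}T_\eta p-p|=\Big|\sum_{k\ge0}L_{\mathring C_0}^kS_{\mathring\eta}w\Big|\lesssim|\eta-\mathring\eta|\,p .$$
The left side is therefore at most $p$ when $\mathring\eta$ is close to $\eta$. ∎

**Remark 2.** Proposition 2 of [1] asserts that $(g,\eta)$ is the only critical point of the loss $\|(I-L_{\mathring C_0})\mathring g-S_{\mathring\eta}g_\eta\|_2^2$. However, for every $\mathring\eta$ the smooth function (4) makes this loss zero. The unjustified step in that proof is the equality $K_1=K_2$. Theorem 1 shows that the information about $\eta$ lies in the constraint $\mathring g\ge0$, which the implementations in [1], [3] do impose. Spurious global minima remain even then. For the value $\eta=12^{-1/2}$ used in [1], they include $\mathring\eta\approx0.155,\ 0.105,\ 0.079,\ 0.063,\ 0.053$, all inside the search interval used there.

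## III. Finite sample estimates

From now on $\eta\in[\eta_-,\eta_+]$ and $M\ge\sigma^4$. For $K\ge1$, let $\mathcal G(K)$ be the set of signals in Model 1 such that
$$\|f\|_2\le K,\qquad |\mathcal M_\Lambda g(\xi)|\ge1/K\quad\text{for all }\xi\in J,\ K\le\Lambda<\infty.\tag{7}$$
Let $\mathcal F_{s,n}(K)$ be the set of $f\in\mathcal G(K)$ such that
$$\|f\|_{\mathbf H^s}\le K,\qquad\int x^kf=0\ \ (0\le k<n),\qquad\Big|\int x^nf\Big|\ge1/K.$$
For $f\in\mathbf H^1$, $\mathcal M_\Lambda g$ converges uniformly to $\mathcal Mg$. Thus by Lemma 1, a generic $f\in X_{s,n}$ with $s\ge1$ belongs to $\mathcal F_{s,n}(K)$ for all large $K$.

### A. Results for the mean power spectrum

Fix a smooth even function $0\le\varphi\le1$ which is supported in $(-\frac12,\frac12)$ and equals $1$ on $[-\frac38,\frac38]$. Expanding the inverse Fourier transform in a Fourier series shows that every $u\in\mathcal B_{3/8}$ satisfies $u=\sum_ku(2\pi k)\widehat\varphi(\cdot-2\pi k)$. Hence
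$$\widetilde g(\omega)=\sum_{k\in\mathbb Z}\Big(\frac1M\sum_{j=1}^M|\widehat y_j(2\pi k)|^2-\sigma^2\Big)\widehat\varphi(\omega-2\pi k)$$
is a smooth unbiased estimator of $g_\eta$, whatever the translation distribution.

**Lemma 3.** *Assume Model 1 and $\|f\|_2\le K$. For every compactly supported $\psi\in\mathbf L^2(\mathbb R)$,*
$$\Big[\int\psi\,(\widetilde g-g_\eta)\Big]_6\lesssim\gamma\|\psi\|_2,\qquad\big[\|\widetilde g-g_\eta\|_{\mathbf C^1(\Omega)}\big]_2\lesssim\gamma .$$

*Proof.* See Appendix C. ∎

The noise forces us to truncate the Mellin transform. The key observation is that the resulting bias is controlled by an observable quantity. Both $\Lambda$ and $\lambda\Lambda$ lie in $[\lambda\Lambda/2,2\lambda\Lambda]$, and $g\ge0$, so (5) gives
$$|\mathcal M_\Lambda g_\eta(\xi)-b_\eta(\xi)\mathcal M_\Lambda g(\xi)|\le\mathbb E\Big[\lambda^{-1}\!\int_{\lambda\Lambda/2}^{2\lambda\Lambda}\omega^2g\Big]=\int_{\Lambda/2}^{2\Lambda}\omega^2g_\eta .\tag{8}$$
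We therefore truncate in a band where the data show little energy. For integers $r\ge0$, let
$$\Lambda_r=2^rK,\qquad v_r=\gamma\Lambda_r^{5/2},\qquad e_r=\int_{\Lambda_r/2}^{2\Lambda_r}\omega^2g_\eta,\qquad\widetilde e_r=\int_{\Lambda_r/2}^{2\Lambda_r}\omega^2\widetilde g .$$
Let $\tilde r$ minimize $|\widetilde e_r|+v_r$, and put $Z(\xi)=|\mathcal M_{\Lambda_{\tilde r}}\widetilde g(\xi)|$. Define
$$\mathcal Q(\mathring\eta)=Z(\xi_{\mathring\eta})\vee\max_{\xi\in J}\big(K^{-1}|b_{\mathring\eta}(\xi)|-Z(\xi)\big),$$
$$\widetilde\eta=\operatorname*{arg\,min}_{\mathring\eta\in[\eta_-,\eta_+]}\mathcal Q(\mathring\eta),\qquad\widetilde{Pf}=T_{\widetilde\eta}^{-1}\widetilde g,\tag{9}$$
where ties are resolved by taking the smallest minimizer. The first term of $\mathcal Q$ asks $Z$ to vanish at $\xi_{\mathring\eta}$. The second penalizes zeros of $Z$ which $\mathring\eta$ does not explain, and so excludes the values $\eta^{(k)}$ with $k\ge2$.

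**Lemma 4.** *Suppose $\big|Z-|b_\eta|\Phi\big|\le\mathcal E$ on $J$ for some function $\Phi\ge1/K$. Then $|\widetilde\eta-\eta|\lesssim\mathcal E$.*

*Proof.* The hypothesis gives $Z(\xi_\eta)\le\mathcal E$ and $K^{-1}|b_\eta|\le Z+\mathcal E$. Hence $\mathcal Q(\widetilde\eta)\le\mathcal Q(\eta)\le\mathcal E$, and therefore
$$K^{-1}|b_\eta(\xi_{\widetilde\eta})|\le Z(\xi_{\widetilde\eta})+\mathcal E\le2\mathcal E,\qquad K^{-1}|b_{\widetilde\eta}(\xi_\eta)|\le Z(\xi_\eta)+\mathcal E\le2\mathcal E .$$
Let $x$ be the smaller of $\xi_{\widetilde\eta}/\xi_\eta$ and its reciprocal. By (6), $\sin(\pi x)\lesssim\mathcal E$. Since $\ell(\eta_-)/\ell(\eta_+)\le x\le1$, we obtain $|\widetilde\eta-\eta|\lesssim1-x\lesssim\sin(\pi x)$. ∎

**Theorem 2.** *Assume Model 1 and $f\in\mathcal G(K)$. The estimators (9) satisfy*
$$\mathbb E|\widetilde\eta-\eta|^2+\mathbb E\|\widetilde{Pf}-Pf\|_{\mathbf L^\infty(\Omega)}^2\lesssim\min_{r\ge0}\,(e_r+v_r)^2 .$$

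*Proof.* Define the normalized noise
$$W_r=v_r^{-1}\Big(|\widetilde e_r-e_r|+\sup_{\xi\in J}|\mathcal M_{\Lambda_r}(\widetilde g-g_\eta)(\xi)|\Big).$$
The function $\omega^2(\omega/\Lambda)^{i\xi}\mathbf 1_{(0,\Lambda)}$ and its derivative in $\xi$ both have $\mathbf L^2$ norm $O(\Lambda^{5/2})$. Lemma 3 and the inequality $\sup_J|F|\le|F(\xi_{\eta_+})|+\int_J|F'|$ thus give $[W_r]_6\lesssim1$.

Let $r^*$ attain $\Gamma=\min_r(e_r+v_r)$, and put $Y=\Gamma(1+W_{r^*})$. By the choice of $\tilde r$,
$$|\widetilde e_{\tilde r}|+v_{\tilde r}\le|\widetilde e_{r^*}|+v_{r^*}\le Y .$$
By (7) and (8), Lemma 4 applies with $\Phi=|\mathcal M_{\Lambda_{\tilde r}}g|$ and $\mathcal E=Y+v_{\tilde r}W_{\tilde r}$. Since $v_{\tilde r}\le Y^2/v_{\tilde r}$,
$$\mathcal E\le Y+\sum_{v_r\le\Gamma}v_rW_r+Y^2\sum_{v_r>\Gamma}\frac{W_r}{v_r}.$$
The $v_r$ form a geometric sequence, and $[Y^2W_r]_2\le[Y]_6^2[W_r]_6\lesssim\Gamma^2$ by Hölder's inequality. Hence $[\widetilde\eta-\eta]_2\lesssim[\mathcal E]_2\lesssim\Gamma$.

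It remains to treat $\widetilde{Pf}$. By (3), $T_\eta^{-1}u=\sum_kC_1L_{C_0^kC_2}Du$. On $\Omega$, the $k$th term is $O(C_0^{3k}\|u\|_{\mathbf C^1(\Omega)})$, and its derivative in $\eta$ is $O((k+1)C_0^{3k}\|u\|_{\mathbf C^2(\Omega)})$. Also $\|g_\eta\|_{\mathbf C^2(\Omega)}\lesssim1$, because $f$ has bounded support and norm. So for every $\mathring\eta\in[\eta_-,\eta_+]$,
$$\|T_{\mathring\eta}^{-1}\widetilde g-g\|_{\mathbf L^\infty(\Omega)}\lesssim\|\widetilde g-g_\eta\|_{\mathbf C^1(\Omega)}+|\mathring\eta-\eta| .\tag{10}$$
Lemma 3 and $\gamma\le\Gamma$ complete the proof. ∎

**Corollary 1.** *If in addition $\|f\|_{\mathbf H^s}\le K$, both estimators have MSE $O(\rho_s(\gamma)^2)$.*

*Proof.* By (8), $e_r\le2\int_{\Lambda_r/4}^{3\Lambda_r}\omega^2g$. If $s>1$, then $e_r\lesssim\Lambda_r^{2-2s}$, and we take $\Lambda_r\asymp\gamma^{-2/(4s+1)}$. If $s=1$, then $\sum_re_r\lesssim1$. There are $\asymp\log(e/\gamma)$ indices with $2^r\le\gamma^{-1/5}$, and all have $v_r\lesssim\gamma^{1/2}$. One of them has $e_r\lesssim1/\log(e/\gamma)$. If $s<1$, take $r=0$. ∎

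For $s>\frac72$ this improves on the rate $(\sigma^4/M)^{2/3}$ which [1] obtains with $\eta$ known.

### B. Results for the bispectrum

Third order statistics give a second estimator, which needs no smoothness. Like the moment estimates of [2], it rests on a ratio from which the signal cancels.

**Proposition 1.** *Assume Model 1 and $n\ge1$. There is an estimator of $\eta$, with values in $[\eta_-,\eta_+]$, whose MSE on $\mathcal F_{0,n}(K)$ is $O(\sigma^6/M)$.*

*Proof.* Let $a=|\int x^nf|/n!$ and $\mu_k=\mathbb E\lambda^k$, and consider the mean bispectrum
$$B_\eta(\omega_1,\omega_2)=\mathbb E\big[\lambda^3\widehat f(\lambda\omega_1)\widehat f(\lambda\omega_2)\widehat f(-\lambda\omega_1-\lambda\omega_2)\big].$$
The Taylor coefficient of $\omega^{2n}$ in $g_\eta$ is $\alpha_2=a^2\mu_{2n+2}$. That of $\omega_1^{2n}\omega_2^n$ in $B_\eta$ has modulus $\alpha_3=a^3\mu_{3n+3}$.

The inverse Fourier transform of $B_\eta$ is supported in $[-\frac38,\frac38]^2$. By the sampling formula, each of the two coefficients is a fixed, absolutely summable combination of grid values. The value $B_\eta(2\pi k,2\pi l)$ is zero if $kl(k+l)=0$. Otherwise it is the mean of $\widehat y_j(2\pi k)\widehat y_j(2\pi l)\widehat y_j(-2\pi(k+l))$, whose variance is $O(\sigma^6)$. Thus $(\alpha_2,\alpha_3)$ can be estimated with MSE $O(\sigma^6/M)$.

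With $x=\ell(\eta)/2$, we have
$$\mu_k=(1-h^2)^{k/2}\frac{\sinh((k+1)x)}{(k+1)\sinh x}.$$
The function $\Theta(x)=x\coth x$ is strictly convex, so
$$x\frac{d}{dx}\log\frac{\alpha_3^2}{\alpha_2^3}=2\Theta((3n+4)x)+\Theta(x)-3\Theta((2n+3)x)>0 .$$
Hence $\eta$ is a Lipschitz function of $(\alpha_2,\alpha_3)$ on the compact set of values allowed by $1/K\le n!\,a\le K$ and $\eta\in[\eta_-,\eta_+]$. We project the estimate onto this set, which at most doubles its error, and apply that function. ∎

## IV. Optimality

We now show that the better of these two estimators is optimal. We first construct two power spectra whose dilation averages nearly agree, and then find signals with these spectra whose higher moments are also close. The minimum phase signals from (F) do not suffice in general, because a change of modulus at high frequencies alters the phase at low frequencies. The next lemma removes this effect.

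**Lemma 5.** *Let $m\ge0$ be an integer and $0<\delta\le1$. Let $g^0,g^1\in\mathcal B_{3/16}$ be nonnegative and nonzero. Suppose $g^1=e^\theta g^0$, where $\theta$ is smooth and $|\theta|\lesssim1\wedge\delta\langle\omega\rangle^{2m}$. Then there are real signals $f^0,f^1$, each supported in an interval of length $\frac14$, such that:*

- *(a) $Pf^0=g^0$ and $Pf^1=(1+O(\delta^3))g^1$, with $Pf^1=g^1$ if $m\le1$;*
- *(b) $\widehat{f^1}=(1+\zeta)\widehat{f^0}$, where $\zeta$ is continuous, $\|\zeta\|_\infty\lesssim1$, and $|\zeta(0)|+\|\langle\omega\rangle^{-2m-1}\zeta\|_2\lesssim\delta$.*

*Proof.* See Appendix D. ∎

Given two pairs $(f^0,\eta_0)$ and $(f^1,\eta_1)$, let $\Delta_d\in\mathbf L^2(\mathbb T^d)$ be the difference of their moments $\mathbb E[f_j^{\otimes d}]$, computed with $t_j$ uniform on $\mathbb T$ and independent of $\tau_j$.

**Lemma 6.** *Let $s\ge0$ and $n\ge0$. There are constants $c\in(0,\eta_+-\eta_-]$ and $K_0$ with the following property. If $0<\delta\le c\rho_s(\gamma)$, $\eta_0=\eta_-$ and $\eta_1=\eta_-+\delta$, then there are $f^0,f^1\in\mathcal F_{s,n}(K_0)$ such that*
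$$\|Pf^1-Pf^0\|_{\mathbf L^2(\Omega)}\gtrsim\delta,\qquad\|\Delta_2\|\lesssim\gamma,\qquad\|\Delta_d\|\le O(1)^d\,\delta\quad(d\ge3).$$

*Proof.* Implied constants in this proof do not depend on $c$ or $K_0$.

*Step 1: the spectra.* Take $p,\beta,m$ from Lemma 2. Write $T_i=T_{\eta_i}$, $S=S_{\eta_1}$, $C=C_0(\eta_1)$ and $w=(T_0-T_1)p$. Let $N$ be the least positive integer with $C^N\le\gamma^{2/(4(s\vee1)+1)}$, and let $U=\sum_{k<N}L_C^k$. In each of the three cases of (2),
$$\delta C^{5N/2}\le\gamma,\qquad\delta\sum_{k<N}C^{2k(1-s)}\lesssim c.\tag{11}$$
By Lemma 2(a) and (b), there is a constant $A>0$ with $|Sw|\le\frac12A\delta\,T_0p$. Define
$$g^0=p+A\delta\,UT_1p,\qquad g^1=p+A\delta\,UT_0p+USw .$$
Both functions lie in $\mathcal B_{3/16}$. The term $USw$ is a truncation of the series (3) for $T_1^{-1}w$, and the terms containing $A$ restore positivity. Since $U$ preserves positivity, Lemma 2(c) gives
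$$g^i-p\asymp\delta\,Up\lesssim\delta\langle\omega\rangle^{2m}p,\qquad i=0,1.\tag{12}$$
Because $T_0T_1=T_1T_0$, the terms containing $A$ cancel exactly after averaging over dilations:
$$T_0g^0-T_1g^1=w-U(I-L_C)w=L_C^Nw .$$
Since $\|L_Cu\|_2=C^{5/2}\|u\|_2$ and $\|w\|_2\lesssim\delta$, (11) yields
$$\|T_0g^0-T_1g^1\|_2\lesssim\gamma.\tag{13}$$

*Step 2: the signals.* By (12), $g^0\asymp g^1$. Both are analytic, so $\theta=\log(g^1/g^0)$ is smooth, and
$$|\theta|\lesssim\frac{\delta\,Up}{p+\delta\,Up}\lesssim1\wedge\delta\langle\omega\rangle^{2m}.$$
Let $f^0,f^1$ be given by Lemma 5. We check that they belong to the class.

First, $\int\langle\omega\rangle^{2s}L_C^kp\le C^{2k(1-s)}\int\langle\omega\rangle^{2s}p$. So (11) and (12) give $\|f^i\|_{\mathbf H^s}\lesssim1$.

Next, if $s\ge1$, then $\mathcal M_\Lambda(Up)(0)\le N\mathcal M_\Lambda p(0)$, and $\delta N\lesssim c$ by (11). If $s<1$, then $Up\lesssim p$. In both cases
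$$|\mathcal M_\Lambda(Pf^i-p)(\xi)|\lesssim c\,\mathcal M_\Lambda p(0).$$
For small $c$, Lemma 2(d) now gives (7) with a constant $K_0$.

Finally, for small $c$ we have $Pf^i\asymp\omega^{2n}$ on $[-1,1]$. This gives the moment conditions, after enlarging $K_0$.

*Step 3: separation.* We have $g^1-g^0=U(A\delta I+S)w$. The Taylor coefficient of $\omega^{2n}$ in $w$ is that of $p$ times $\mu_{2n+2}(\eta_0)-\mu_{2n+2}(\eta_1)$. Its modulus is $\gtrsim\delta$, because $\mu_{2n+2}$ is a nonconstant polynomial in $\eta^2$ with nonnegative coefficients. The operator $S$ multiplies this coefficient by $(2n+3)C_1C_2^{2n+3}\gtrsim1$, and $U$ multiplies it by at least $1$.

Thus $u=(g^1-g^0)/\delta\in\mathcal B_{3/16}$ satisfies $|u^{(2n)}(0)|\gtrsim1$ and $\|u\|_1\lesssim\|Up\|_1\lesssim1$. Such functions form a normal family of entire functions, and no limit of them vanishes identically on $\Omega$. Hence $\|u\|_{\mathbf L^2(\Omega)}\gtrsim1$. For small $c$, the error $O(\delta^3)$ in Lemma 5(a) does not affect the separation.

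*Step 4: moments.* The Fourier coefficient of $\mathbb E[f_j^{\otimes d}]$ at $(k_1,\dots,k_d)$ is
$$\mathbf 1_{\{k_1+\dots+k_d=0\}}\ \mathbb E\prod_{l=1}^d\lambda\widehat f(2\pi\lambda k_l).$$
For $d=2$, Parseval's identity gives $\|\Delta_2\|^2=\frac1{2\pi}\|T_0Pf^0-T_1Pf^1\|_2^2$. The error in Lemma 5(a) occurs only for $s\ge2$, where $\delta^3\le\gamma^{4/3}\le\gamma$. So (13) gives $\|\Delta_2\|\lesssim\gamma$.

Now let $d\ge3$. The two dilation distributions are at total variation distance $O(\delta)$. Replacing $(f^1,\eta_1)$ by $(f^1,\eta_0)$ thus changes the $d$th moment by at most $O(1)^d\delta$. It remains to compare $f^0$ and $f^1$ under $\eta_0$.

Put $V(\omega)=\langle\omega\rangle^{-2\beta}+\delta\langle\omega\rangle^{2m-2\beta}$. By (12), $Pf^i(2\pi\lambda k)\lesssim V(2\pi\lambda k)\asymp V(k)$. Since $2\beta>2m+1$, we have $\sum_kV(k)\lesssim1$, and Lemma 5(b) gives $\|\zeta V\|_2\lesssim\delta$. Moreover $V$ decreases in $|\omega|$ and $V(\omega/2)\lesssim V(\omega)$. One of $|l|$ and $|k-l|$ is at least $|k|/2$, so
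$$\sum_{l\in\mathbb Z}V(l)V(k-l)\lesssim V(k).$$
We apply Jensen's inequality in $\lambda$, telescope the difference of the two products, and use the last bound $d-2$ times. The squared norm of the difference of moments is then at most
$$O(1)^d\,\mathbb E\sum_{k_1+\dots+k_d=0}|\zeta(2\pi\lambda k_1)|^2\prod_{l=1}^dV(k_l)\le O(1)^d\,\mathbb E\sum_{k\in\mathbb Z}|(\zeta V)(2\pi\lambda k)|^2 .$$
The term $k=0$ is $O(\delta^2)$. For $k\ne0$, the density of $2\pi\lambda k$ is $O(1/|k|)$ and is supported where $|\omega|\asymp|k|$, so these densities have a bounded sum. The remaining terms therefore total $O(\|\zeta V\|_2^2)=O(\delta^2)$. ∎

Our main theorem follows.

**Theorem 3.** *Assume Model 1, and let $s\ge0$, $n\ge1$ and $K\ge K_0$. For all $\sigma\ge1$ and $M\ge\sigma^4$,*
$$\inf_{\widetilde\eta}\ \sup\ \mathbb E|\widetilde\eta-\eta|^2\ \asymp\ \inf_{\widetilde{Pf}}\ \sup\ \mathbb E\|\widetilde{Pf}-Pf\|_{\mathbf L^2(\Omega)}^2\ \asymp\ \rho_s\Big(\frac{\sigma^2}{\sqrt M}\Big)^2\wedge\frac{\sigma^6}{M}.$$
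*The infima are over all estimators. The suprema are over $f\in\mathcal F_{s,n}(K)$, $\eta\in[\eta_-,\eta_+]$ and all translation distributions. The lower bounds hold already for uniform translations independent of the dilations.*

*Proof.* The upper bounds follow from Corollary 1, Proposition 1, Lemma 3 and (10).

For the lower bounds, apply Lemma 6 with $\delta=c\,(\rho_s(\gamma)\wedge\sigma\gamma)$. Let $\mathbb P_i$ be the law of one observation under $(f^i,\eta_i)$ with uniform translations, and let $\mathbb W$ be the law of pure noise. Following [6], consider the likelihood ratios
$$R_i(y)=\frac{d\mathbb P_i}{d\mathbb W}(y)=\mathbb E_{t,\tau}\exp\Big(\frac{\langle y,f^i_j\rangle}{\sigma^2}-\frac{\|f^i_j\|_2^2}{2\sigma^2}\Big).$$
Since $n\ge1$, we have $\mathbb Ef^i_j=0$. So $\Delta_1=0$, and Jensen's inequality gives $R_0\gtrsim1$. Under $\mathbb W$, the product of two such exponentials, built from functions $u$ and $v$, has mean $e^{\langle u,v\rangle/\sigma^2}$. Expanding this in a power series gives
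$$\chi^2(\mathbb P_1\|\mathbb P_0)\lesssim\mathbb E_{\mathbb W}(R_1-R_0)^2=\sum_{d\ge1}\frac{\|\Delta_d\|^2}{d!\,\sigma^{2d}}\lesssim\frac{\gamma^2}{\sigma^4}+\frac{\delta^2}{\sigma^6}\lesssim\frac1M.\tag{14}$$
The Kullback–Leibler divergence $\mathrm{KL}$ between the two laws of the full sample is therefore $O(1)$. Every test between them has maximal error probability at least $\frac14e^{-\mathrm{KL}}\gtrsim1$ [16, Theorem 2.2]. The two values of $\eta$, and the two power spectra, are at distance $\gtrsim\delta$. Both risks are thus $\gtrsim\delta^2$. ∎

In particular, the number of observations needed to reach a small root MSE $\delta$ is of order
$$\min\big\{\sigma^4\delta^{-\frac{4s+1}{2s-2}},\ \sigma^6\delta^{-2}\big\}\quad(s>1),\qquad\qquad\sigma^6\delta^{-2}\quad(s<1).$$
For fixed small $\delta$ and $\sigma\to\infty$, it is of order $\sigma^4$ if $s\ge1$ and $\sigma^6$ if $s<1$. When $\eta$ is known, (10) shows that $O(\sigma^4\delta^{-2})$ observations recover $Pf$ for every $s\ge0$. The threshold is therefore caused entirely by the unknown variance.

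The lower bounds carry over to the method of invariants in the original model.

**Corollary 2.** *Fix any translation distribution, for example one without wrap-around, and let $K\ge K_0$.*

- *(i) For $n\ge1$, Theorem 3 holds with the infima restricted to estimators which are unchanged by separate cyclic shifts of the $y_j$.*
- *(ii) For $n\ge0$, every estimator of $\eta$ or $Pf$ which depends only on the values $|\widehat y_j(2\pi k)|$ has worst case MSE $\gtrsim\rho_s(\gamma)^2\wedge\sigma^8/M$ on $\mathcal F_{s,n}(K)$. In particular, (9) is optimal among these estimators when $M\le\sigma^8$.*

*Proof.* (i) Both of our estimators are shift invariant. The risk of any shift invariant estimator is unchanged if each observation receives an independent uniform shift, which reduces the claim to Theorem 3.

(ii) We may also multiply each observation by an independent random sign. All odd moments then vanish, and the even moments are unchanged. Thus (14) holds with $\delta^2/\sigma^8$ in place of $\delta^2/\sigma^6$ when we take $\delta=c\,(\rho_s(\gamma)\wedge\sigma^2\gamma)$. ∎

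## V. Conclusion

Uniform dilations leave zeros in the Mellin transform of the mean power spectrum. They lie on a line where the transform converges absolutely exactly when the signal has one derivative in $\mathbf L^2$. For generic signals of this kind, the zeros determine the dilation variance, and inversion unbiasing succeeds without an oracle from $O(\sigma^4)$ observations. For rougher zero mean signals under uniform translations, every method needs order $\sigma^6$ observations in the worst case.

Several questions remain. Our constants depend on $\eta_-$ and $K$, and the limit of small dilations is not covered. We have assumed that $\sigma$ is known, and we have not tested (9) numerically. Finally, it would be interesting to know whether, for other families of dilation distributions, the zeros of $z\mapsto\mathbb E\lambda^z$ determine the critical smoothness in the same way.

## Appendix A. Proof of Lemma 1

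Write $Q_\xi(f)=\mathcal M(Pf)(\xi)$. These are complex valued quadratic forms, bounded on $\mathbf H^1$ uniformly in $\xi$. For a compact interval $I\subset(0,\infty)$, the set of $f$ with $Q_\xi(f)\ne0$ for all $\xi\in I$ is therefore open. By Baire's theorem it suffices to show that it is dense. Smooth functions are dense in $X_{s,n}$, since contracting the support and mollifying both preserve vanishing moments. So fix a smooth $f\in X_{s,n}$.

Take a real nonzero $\chi\in\mathbf C_c^\infty(0,\frac18)$ and define
$$\psi_\nu=c_\nu\frac{d^n}{dx^n}\big[\chi(x)\cos(\nu x)\big]\in X_{s,n},$$
with $c_\nu>0$ chosen so that $Q_0(\psi_\nu)=1$. As $\nu\to\infty$, the probability measure $\omega^2P\psi_\nu\,d\omega$ on $(0,\infty)$ concentrates on $|\omega-\nu|\le\sqrt\nu$. Let $I'\supset I$ be an open interval with compact closure in $(0,\infty)$, and choose $\alpha>0$ with $\alpha\xi<\pi$ on that closure. Bounding the cross term by the Cauchy–Schwarz inequality, we get
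$$\nu^{-i\xi}Q_\xi(x_1\psi_\nu+x_2\psi_{e^\alpha\nu})\longrightarrow x_1^2+e^{i\alpha\xi}x_2^2,\tag{15}$$
coefficientwise and uniformly on $I'$.

The real and imaginary parts of the limit are $x_1^2+\cos(\alpha\xi)x_2^2$ and $\sin(\alpha\xi)x_2^2$. They have no common zero in $\mathbb C^2\setminus\{0\}$, and this remains true for a fixed large $\nu$. For each $\xi\in I'$, the equation
$$Q_\xi(f+x_1\psi_\nu+x_2\psi_{e^\alpha\nu})=0,\qquad x\in\mathbb R^2,$$
is then a pair of real quadratic equations without a common factor. By Bézout's theorem it has at most four solutions.

The set of all solutions $(x,\xi)\in\mathbb R^2\times I'$ is real analytic, and hence is a countable union of analytic submanifolds [17]. None has dimension two or more, since $\xi$ would then have an infinite level set on it. The projection to the $x$ plane therefore has measure zero. Points $x$ outside this projection, arbitrarily close to $0$, give the required approximations of $f$. ∎

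## Appendix B. Proof of Lemma 2

Let $q=P\psi_\nu$, with $\psi_\nu$ as in Appendix A. By (15), we can choose $\nu$ so large that $\mathcal Mq$ has no zero on $J$. We also require $\int\chi(x)\cos(\nu x)\,dx\ne0$, which excludes only a discrete set of $\nu$. Then $q\in\mathcal B_{1/8}$ is a nonnegative Schwartz function, and $q\asymp\omega^{2n}$ near $0$. Define
$$p(\omega)=\int_0^1r^{2\beta-1}q(r\omega)\,dr=|\omega|^{-2\beta}\int_0^{|\omega|}x^{2\beta-1}q(x)\,dx .$$
Since $\beta>s+\frac12\ge\frac12$, the first integral converges in $\mathbf L^1$, so $p\in\mathcal B_{1/8}$.

(a) The second expression gives $p\asymp\omega^{2n}\langle\omega\rangle^{-2n-2\beta}$. Hence $L_\lambda p\asymp p$ for $\lambda\in[\frac13,3]$, and $T_\eta p\asymp p$.

(b) Differentiation gives $Dp=q+(3-2\beta)p$. Since $|q|+|Dq|\lesssim p$, it follows that $|Dp|+|D^2p|\lesssim p$. Write $\lambda=1+hz$ with $z$ uniform on $[-1,1]$. Then $\partial_hT_\eta=\mathbb E[z\lambda^{-2}L_\lambda(D-I)]$. Applying this to $p$ and to $Dp$, and integrating in $h$, proves (b).

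(c) If $s<1$, then $\beta<\frac32$. The inequality $\langle C\omega\rangle\ge C\langle\omega\rangle$ for $C\le1$ gives $L_{C_0}^kp\lesssim C_0^{(3-2\beta)k}p$, which is summable. If $s\ge1$, then $2\beta=2m+3$ with $m\ge1$. For $|\omega|\le1$ the sum is $O(\omega^{2n})$. For $|\omega|>1$ it equals $|\omega|^{-3}\sum_kx_k^3p(x_k)$, where $x_k=C_0^k|\omega|$. Since $x^3p(x)\lesssim x^3\wedge x^{-2m}$, this is $O(|\omega|^{-3})=O(\langle\omega\rangle^{2m}p)$.

(d) Integrating $(\omega^{3+i\xi}p)'=\omega^{2+i\xi}(Dp+i\xi p)$ gives
$$(3-2\beta+i\xi)\,\mathcal M_\Lambda p(\xi)=\Lambda^{3+i\xi}p(\Lambda)-\mathcal M_\Lambda q(\xi).$$
If $\beta>\frac32$, the right side converges uniformly to $-\mathcal Mq(\xi)$, which has no zero on $J\cup\{0\}$. If $\beta<\frac32$, its modulus is $\asymp\Lambda^{3-2\beta}$ for large $\Lambda$, uniformly in $\xi$. In both cases (d) follows. ∎

## Appendix C. Proof of Lemma 3

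The Marcinkiewicz–Zygmund and Minkowski inequalities imply that independent centered random variables satisfy
$$\Big[\sum_kX_k\Big]_6\lesssim\Big(\sum_k[X_k]_6^2\Big)^{1/2}.\tag{16}$$
Let $c_k=\int\psi(\omega)\widehat\varphi(\omega-2\pi k)\,d\omega$. These are Fourier coefficients of $\varphi\widehat\psi$, so $\|c\|_{\ell^2}\lesssim\|\psi\|_2$. The integral $\int\psi\widetilde g$ is the average over $j$ of
$$\sum_kc_k|\widehat f_j|^2+2\sum_kc_k\operatorname{Re}\big(\widehat f_j\overline{\widehat\varepsilon_j}\big)+\sum_kc_k\big(|\widehat\varepsilon_j|^2-\sigma^2\big),$$
where all transforms are evaluated at $2\pi k$.

The first sum is bounded by $\|c\|_{\ell^\infty}\|f_j\|_2^2$. The second is conditionally Gaussian, with standard deviation at most $2\sigma\|c\|_{\ell^\infty}\|f_j\|_2$. After pairing $k$ with $-k$, the third is a sum of independent centered variables, so (16) bounds its norm $[\,\cdot\,]_6$ by $O(\sigma^2\|c\|_{\ell^2})$. Centering and applying (16) to the average over $j$ proves the first claim.

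For the second claim, each coefficient in the series for $\widetilde g-g_\eta$ has standard deviation $O(\gamma)$, and $\sum_k\|\widehat\varphi(\cdot-2\pi k)\|_{\mathbf C^1(\Omega)}<\infty$. Minkowski's inequality finishes the proof. ∎

## Appendix D. Proof of Lemma 5

Let $F^0,F^1$ be the Fourier transforms of the minimum phase signals which (F) associates with $g^0,g^1$. For a bounded, smooth, even function $u$, the conjugate function is
$$\mathcal Hu(\omega)=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{\omega\,u(x)}{\omega^2-x^2}\,dx .$$
It is continuous and odd. We use two standard facts [15, Chapters II–III]. First, the formula for outer functions gives
$$F^1=F^0\exp\big(\tfrac12(\theta-i\mathcal H\theta)\big),$$
after changing the sign of $F^1$ if necessary. Second, conjugation is a contraction in $\mathbf L^2$ of the circle, which on the line reads $\|\langle\omega\rangle^{-1}\mathcal Hu\|_2\le\|\langle\omega\rangle^{-1}u\|_2$.

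Let $\theta_m=\langle\omega\rangle^{-2m}\theta$, so that $\|\theta_m\|_\infty\lesssim\delta$. The identity
$$\frac1{\omega^2-x^2}=\frac{\langle\omega\rangle^{2m}}{\langle x\rangle^{2m}}\,\frac1{\omega^2-x^2}-\sum_{k<m}\frac{\langle\omega\rangle^{2k}}{\langle x\rangle^{2k+2}}$$
gives $\mathcal H\theta=\langle\omega\rangle^{2m}\mathcal H\theta_m-\Pi$, where
$$\Pi(\omega)=\omega\sum_{k<m}a_k\langle\omega\rangle^{2k},\qquad a_k=\frac1\pi\int\frac{\theta(x)}{\langle x\rangle^{2k+2}}\,dx .$$
Therefore
$$e^{-i\Pi/2}F^1=(1+\zeta_0)F^0,\qquad\zeta_0=\exp\big(\tfrac12\langle\omega\rangle^{2m}(\theta_m-i\mathcal H\theta_m)\big)-1 .$$
The real part of the exponent is $\theta/2$, which is bounded. Hence $|\zeta_0|\lesssim1\wedge\langle\omega\rangle^{2m}(|\theta_m|+|\mathcal H\theta_m|)$, and $\zeta_0$ satisfies all the bounds in (b).

We take $\widehat{f^0}=F^0$. If $m\le1$, then $\Pi$ is linear, so $e^{-i\Pi/2}$ represents a translation. Taking $\widehat{f^1}=e^{-i\Pi/2}F^1$ proves the lemma in this case.

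If $m\ge2$, we approximate $e^{-i\Pi/2}$ at low frequencies by a filter with short support. Put $R=\delta^{-1/(2m)}\ge1$. Then
$$|a_k|\lesssim\delta\int_{|x|\le R}\langle x\rangle^{2m-2k-2}dx+\int_{|x|>R}|x|^{-2k-2}dx\lesssim R^{-2k-1},$$
so the polynomial $\Pi(R\,\cdot)$ has bounded coefficients. Let $\chi_1$ be a real, even, smooth function which equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Define
$$\Psi(\omega)=\exp\big(-\tfrac i2\chi_1(\omega/R)\,\Pi(\omega)\big).$$
Then $|\Psi|=1$ and $\Psi(-\omega)=\overline{\Psi(\omega)}$. The function $\Psi(R\,\cdot)-1$ is supported in $[-2,2]$, and each of its derivatives is bounded uniformly in $\delta$. Consequently $\Psi=1+\widehat\kappa$ for a real function $\kappa$ with $|\kappa(x)|\lesssim R\langle Rx\rangle^{-6m-1}$.

Let $\kappa_0$ be the restriction of $\kappa$ to $[-\frac1{32},\frac1{32}]$. Then $\|\kappa-\kappa_0\|_1\lesssim R^{-6m}=\delta^3$. Define
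$$\widehat{f^1}=(1+\widehat{\kappa_0})F^1=(\Psi+O(\delta^3))F^1 .$$
The signal $f^1$ is real, is supported in an interval of length $\frac3{16}+\frac1{16}=\frac14$, and satisfies (a). For $|\omega|\le R$ we have $\zeta=\zeta_0+O(\delta^3)$. For $|\omega|>R$ we have $|\zeta|\lesssim1\le\delta\langle\omega\rangle^{2m}$. This proves (b). ∎
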